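# SCALABLE RESTRICTED SCHWARZ AND LINEAR-COST MULTILEVEL METHODS FOR NONDIVERGENCE FORM DIFFERENCE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two solvers are analyzed for the nonsymmetric M-matrices that arise from uniformly elliptic, fixed-stencil difference discretizations of $-\sum a_{jk}(x)\partial_j\partial_k u=f$ with Dirichlet conditions. Neither continuity of the coefficients nor a Cordes condition is assumed; first-order terms are not covered. On a cubic grid of $n$ points, split into subcubes of side $H$ with overlap $\delta$, the restricted additive Schwarz (RAS) method with one coarse unknown per subdomain is shown to converge with factor at most $1-c\delta/H$. Its coarse problem uses a positive weight, which is computed once in $O((H/\delta)^\gamma\log n)$ two-level sweeps. For an arbitrary subset of such a grid, a multilevel iteration is constructed that halves the error in a weighted energy norm in $O(n)$ arithmetic operations, after a deterministic setup of $O(n\log^2 n)$ operations. All constants depend only on the stencil and the ellipticity bounds.

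**Key words.** restricted additive Schwarz methods, M-matrices, nondivergence form, coarse grid correction, multilevel methods, Harnack inequality

**AMS subject classifications.** 65F10, 65N06, 65N55

## 1. Introduction.

We study iterative methods for monotone difference approximations of

$$-\sum_{j,k=1}^d a_{jk}(x)\,\partial_j\partial_k u=f, \tag{1.1}$$

assuming only that the coefficient matrix is bounded and uniformly positive definite. Such systems occur in policy iteration for Bellman equations, where the coefficients can jump from one grid point to the next. The matrices are M-matrices, but in general they are neither symmetric nor lower-order perturbations of symmetric ones.

Frommer and Szyld [13] proved, using weighted max norms, that the RAS method of Cai and Sarkis [4] converges for every nonsingular M-matrix. They noted that their theory gives no quantitative results, such as mesh independence with a coarse grid, and proposed obtaining these by comparison with the symmetric additive Schwarz theory. That route is not available for (1.1). We obtain such results by combining their nonnegative iteration matrix with the discrete Harnack inequality. There are two main theorems.

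* On a cube, two-level RAS with one suitably weighted coarse equation per subdomain converges with factor at most $1-c\delta/H$, independently of the mesh size, the number of subdomains, and the oscillation of the coefficients (Theorem 6.1). This is the dependence on $H/\delta$ found by Dryja and Widlund [9] in the symmetric case, where it is sharp for additive Schwarz [3].
* On any subset of a cubic grid with $n$ points, the error can be halved in $O(n)$ operations, after a setup of $O(n\log^2n)$ operations (Theorem 9.3).

To our knowledge, neither result was known under uniform ellipticity alone. The classical nonsymmetric Schwarz theory [5] treats lower-order perturbations of a symmetric form. Rates for RAS are available for one-dimensional problems [20], through an interface formulation [8], and for spectral coarse spaces [17, 22]. The Schwarz analysis of Smears [21] for nondivergence equations uses the Cordes condition, which restricts the anisotropy when $d\ge3$. General M-matrix systems can be solved by randomized algorithms in time $n\log^{O(1)}n$, for bounded stencils and polynomial condition numbers [1]. For the present class, Theorem 9.3 is deterministic and has no logarithmic factor in the cost of a cycle.

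Several ingredients come from earlier work. Scaling by a left vector, measuring errors in the norm of the symmetric part, and lowering a diagonal shift in stages are ideas from directed Laplacian solvers [1, 6]. Local criteria for aggregation with nonsymmetric M-matrices are due to Notay [18]. Our weight for RAS is computed by iterative aggregation, whose local convergence is analyzed in [10, 15]; Theorem 3.1 is related to the estimates in [10]. Averaging nondivergence coefficients against an adjoint solution is standard in homogenization (see [12]), and the doubling property of adjoint solutions is known from [11]. Inner iterations on each level follow [2].

Sections 2–4 treat general M-matrices. Section 5 introduces the difference operators, and section 6 proves the two-level estimate. Sections 7–9 construct the multilevel method. Operation counts refer to exact arithmetic.

## 2. The algebraic representation.

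Let $A$ be a nonsingular M-matrix indexed by a set $\Omega$ of $n$ points, with $A\mathbf 1\ge0$. A diagonal similarity always achieves this. Products, powers, and inequalities of vectors are componentwise.

Partition $\Omega$ into sets $S_1,\dots,S_p$ and choose $\Omega_i\supseteq S_i$. Let $R_i$ be the restriction to $\Omega_i$, let $\widetilde R_i$ be $R_i$ with the columns outside $S_i$ set to zero, and put $A_i=R_iAR_i^T$. The RAS preconditioner and iteration matrix are

$$M^{-1}=\sum_{i=1}^p\widetilde R_i^TA_i^{-1}R_i,\qquad T=I-M^{-1}A .$$

By [13, Theorem 4.4], $M^{-1}\ge0$, $T\ge0$, and $\rho(T)<1$. Hence $T\mathbf 1\le\mathbf 1$. We put $\kappa=\|(I-T)^{-1}\|_\infty$.

Let the columns of $Z\in\mathbb R^{n\times p}$ be the indicator vectors of the $S_i$. For $\mu>0$ put $D_\mu=\operatorname{diag}(\mu)$ and

$$Y=M^{-T}D_\mu Z,\qquad A_0=Y^TAZ=Z^TD_\mu(I-T)Z .$$

Column $i$ of $Y$ is supported in $\Omega_i$ and costs one local solve with $A_i^T$. The matrix $A_0$ couples $i$ and $j$ only if $A$ couples $\Omega_i$ and $S_j$.

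ALGORITHM 2.1 (two-level RAS for $Au=b$). *Repeat the two updates*

$$u\leftarrow u+ZA_0^{-1}Y^T(b-Au),\qquad u\leftarrow u+M^{-1}(b-Au).$$

We denote its iteration matrix by $\mathcal T$.

LEMMA 2.2. *For every $\mu>0$, $A_0$ is a nonsingular M-matrix.*

*Proof.* Dividing row $i$ by $\mu(S_i)=\sum_{x\in S_i}\mu(x)$ gives $I-T_0$ with $T_0$ substochastic. If $\rho(T_0)=1$, some principal submatrix of $T_0$ is stochastic. The principal submatrix of $T$ on the corresponding union of sets $S_i$ is then stochastic too, contradicting $\rho(T)<1$. ∎

For $v>0$ write $\langle u,\phi\rangle_v=\sum v\,u\,\phi$, with norm $\|\cdot\|_v$ and adjoint $G^*$.

LEMMA 2.3. *Let $G\ge0$, $G\mathbf 1\le\mathbf 1$, and $G^Tv\le v$. Then $\|Gu\|_v^2\le\|G\|_\infty\|u\|_v^2$, and*

$$2\langle(I-G)u,u\rangle_v=\sum_{x,y}v(x)G(x,y)(u(y)-u(x))^2+\sum v\,(2-G\mathbf 1-G^*\mathbf 1)\,u^2, \tag{2.1}$$

$$\max\{\|(I-G)u\|_v^2,\ \|(I-G^*)u\|_v^2\}\le2\langle(I-G)u,u\rangle_v. \tag{2.2}$$

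*Proof.* The first claim follows from $(Gu)^2\le(G\mathbf 1)\,G(u^2)$. The other two follow by expanding the squares and using $\|G^*\|_v=\|G\|_v\le1$. ∎

## 3. A local criterion for two-level convergence.

Call $\mu>0$ *excessive* if $T^T\mu\le\mu$. Define

$$V_u=T(u^2)-(Tu)^2\ge0,\qquad |u|_\mu=\min_c\|u-Zc\|_\mu .$$

THEOREM 3.1. *Let $\mu$ be excessive, and suppose that for all $u$ and all $i$*

$$\min_{c\in\mathbb R}\sum_{S_i}\mu\,(Tu-c)^2\le\Theta\sum_{S_i}\mu\,V_u. \tag{3.1}$$

*Put $\varrho=(1+1/\Theta)^{-1/2}$. Then $|\mathcal Te|_\mu\le\varrho|e|_\mu$ for all $e$, and*

$$\|\mathcal T^k\|_\infty\le2\kappa\,(\|\mu\|_1/\min\mu)^{1/2}\varrho^{k-1}\qquad(k\ge1). \tag{3.2}$$

*In particular, $\rho(\mathcal T)\le\varrho$.*

*Proof.* Let $u$ be the error after the coarse correction, so that $\mathcal Te=Tu$ and $|u|_\mu=|e|_\mu$. Since $Z^TD_\mu(u-Tu)=0$, the vectors $u$ and $Tu$ have the same $\mu$-orthogonal projection onto the range of $Z$. Therefore

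$$|u|_\mu^2-|Tu|_\mu^2=\|u\|_\mu^2-\|Tu\|_\mu^2\ge\sum\mu V_u\ge\Theta^{-1}|Tu|_\mu^2 .$$

This proves the contraction. By (2.2), $\|u-Tu\|_\mu^2\le2\langle u-Tu,u-Zc\rangle_\mu$ for every $c$, so $\|u-Tu\|_\mu\le2|u|_\mu$. Together with $\|Tu\|_\infty\le\kappa\|u-Tu\|_\infty$ this gives (3.2). ∎

Let $\widehat T$ be $T$ with the extra column $\mathbf 1-T\mathbf 1$, and give $u$ the value zero at the extra index. Then $V_u(x)$ is the variance of $u$ under row $x$ of $\widehat T$. Suppose there are probability vectors $\theta_i$ and $\eta>0$ such that

$$\widehat T(x,\cdot)\ge\eta\,\theta_i\qquad(x\in S_i,\ i=1,\dots,p). \tag{3.3}$$

Then $V_u\ge\eta(Tu-\theta_i^Tu)^2$ on $S_i$, so (3.1) holds with $\Theta=1/\eta$ for every weight. Excessivity is nevertheless essential.

*Example* 3.2. Let $S_j=\Omega_j=\{(j,+),(j,-)\}$ for $j\in\mathbb Z/p\mathbb Z$, $p\ge3$. Let the stochastic matrix $G$ move from $(j,\pm)$ to $(j\pm1,\pm)$ with probability $1/2$, and in addition to each of $(j+1,+)$ and $(j-1,+)$ with probability $1/4$. For $A=I-(1-\varepsilon)G$ we have $M=I$, and (3.3) holds with $\eta=1/2$. Every excessive weight therefore gives $\rho(\mathcal T)\le\sqrt{2/3}$.

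The weight $\mu=\mathbf 1$ gives the usual Galerkin matrix $Z^TAZ$. On vectors $e^{\mathrm ij\alpha}(y\pm z)$ with $\alpha=2\pi/p$, the matrix $G$ acts by

$$y'=y\cos\alpha+\tfrac12e^{\mathrm i\alpha}z,\qquad z'=\tfrac12(\mathrm iy\sin\alpha+z\cos\alpha).$$

As $\varepsilon\to0$ the coarse correction enforces $y'=y$. Thus an eigenvalue of $\mathcal T$ tends to $\frac12\cos\alpha+\frac{\mathrm i}4e^{\mathrm i\alpha}\cot(\alpha/2)$, whose modulus grows like $p/(4\pi)$.

## 4. Computing the weight.

ALGORITHM 4.1. *Start with $\mu=\mathbf 1$. Form $A_0$ from $\mu$, solve $A_0^Tc=Z^T\mathbf 1$, and put*

$$\tilde\mu=D_\mu Zc,\qquad\mu^+=T^T\tilde\mu+\mathbf 1 .$$

*If $\|\mu^+-\tilde\mu\|_1\le1/2$, return $\tilde\mu$. Otherwise repeat with $\mu=\mu^+$.*

All iterates are positive by Lemma 2.2. Since $T^T\tilde\mu=\tilde\mu-A^TYc$, a step needs one local solve per subdomain and one coarse solve. The output satisfies $\frac12\mathbf 1\le(I-T^T)\tilde\mu\le\frac32\mathbf 1$. Hence it is excessive, $\tilde\mu\ge\frac12\mathbf 1$, and $\|\tilde\mu\|_1\le\frac32n\kappa$.

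THEOREM 4.2. *If* (3.3) *holds, Algorithm* 4.1 *stops after $O(\eta^{-1}\log(2n\kappa))$ steps.*

*Proof.* The relative entropy $\mathcal D(g,h)=\sum(g\log(g/h)-g+h)$ is nonnegative, jointly convex, and positively homogeneous. It is therefore subadditive, and it does not increase under stochastic maps.

Let $\mu_*=(I-T^T)^{-1}\mathbf 1\ge\mathbf 1$, and let $\mu^i$ denote the restriction of $\mu$ to $S_i$, normalized to sum one. Put $\Phi(\mu)=\sum_i\mu_*(S_i)\mathcal D(\mu_*^i,\mu^i)$. The chain rule reads

$$\mathcal D(\mu_*,\mu^+)=\mathcal D(Z^T\mu_*,Z^T\mu^+)+\Phi(\mu^+). \tag{4.1}$$

Both $\mu_*$ and $\mu^+$ are sums of $\mathbf 1$ and one contribution from each $S_i$, and $\tilde\mu^i=\mu^i$. Subadditivity, followed by addition of the extra coordinate, gives

$$\mathcal D(\mu_*,\mu^+)\le\mathcal D(Z^T\mu_*,Z^T\tilde\mu)+\sum_i\mu_*(S_i)\,\mathcal D(\widehat T^T\mu_*^i,\widehat T^T\mu^i). \tag{4.2}$$

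By (3.3) and convexity, the last sum is at most $(1-\eta)\Phi(\mu)$. The coarse equation says $Z^T\mu^+=Z^T\tilde\mu$. Comparing (4.1) and (4.2) yields $\Phi(\mu^+)\le(1-\eta)\Phi(\mu)$. Initially $\Phi(\mathbf 1)\le n\kappa\log n$.

Put $s=\|\mu^+-\tilde\mu\|_1$. The two vectors have the same mass on each $S_i$, so Pinsker's inequality gives $s\le2\sqrt{2\Phi(\mu)}\,\|\tilde\mu\|_1$. Also $\|\tilde\mu\|_1\le\kappa(n+s)$. Hence $s\le1/3$ as soon as $2\kappa\sqrt{2\Phi(\mu)}\le1/(4n)$. ∎

## 5. Nondivergence form difference operators.

Lengths are measured in mesh units and in the max norm, and $Q(x,r)=\{y\in\mathbb Z^d:|y-x|\le r\}$. Let $\Gamma\subset\mathbb Z^d\setminus\{0\}$ be finite and contain the unit vectors $e_1,\dots,e_d$. Define

$$Lu=\sum_{z\in\Gamma}a_z\Delta_zu,\qquad\Delta_zu(x)=u(x+z)-2u(x)+u(x-z),\qquad0<\lambda\le a_z(x)\le\Lambda. \tag{5.1}$$

Nothing else is assumed about the $a_z$. Every uniformly elliptic equation (1.1) has a discretization of this form: apply the Motzkin–Wasow decomposition [16] to $(a_{jk})-\lambda\sum_\Gamma zz^T$, with $\lambda$ small.

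The *Dirichlet matrix* of $-L$ on a finite set $\Omega$ is obtained by setting $u=0$ outside $\Omega$. It is a nonsingular M-matrix with nonnegative row sums. Coefficients given only on $\Omega$ are extended by $\Lambda$.

Below, $c,C,\gamma$ are positive constants depending only on $d,\Gamma,\lambda,\Lambda$, and on a parameter $K$ where one occurs. We write $\asymp$ for two-sided bounds with such constants. Comparison with a quadratic function shows that

$$|u|\le Cr^2\quad\text{if }|Lu|\le1\text{ on a set of diameter at most }r\ (r\ge1)\text{ and }u=0\text{ elsewhere.} \tag{5.2}$$

We use the discrete Krylov–Safonov inequality of Kuo and Trudinger [14]; see also Lawler [19].

THEOREM 5.1. *If $u\ge0$ on $\mathbb Z^d$ and $Lu=0$ on $Q(x,2r)$, then $\max_{Q(x,r)}u\le C\min_{Q(x,r)}u$.*

By chaining, the same conclusion holds on any lattice box of diameter at most $Kr$, $r\ge1$, provided $Lu=0$ at all points at distance less than $r$ from the box. For bounded $r$ this follows directly from $u(x\pm e_k)\le Cu(x)$.

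LEMMA 5.2. *Given $y_0\in\mathbb Z^d$ and $r,K\ge1$, there is a function $0\le\psi\le C$ such that*

(i) *$\psi\ge1$ on $Q(y_0,Kr)$ and $\psi=0$ outside $Q(y_0,2dKr)$;*

(ii) *$L\psi\ge2r^{-2}\psi$ outside $Q(y_0,r)$, and $L\psi\ge-Cr^{-2}$ everywhere.*

*Proof.* Take $y_0=0$ and $\Psi(y)=\exp(-b\|y\|_2^2)$ with $b=\alpha/r^2$. Then

$$\Delta_z\Psi=2\Psi\,\bigl(e^{-b\|z\|_2^2}\cosh(2b\,y\cdot z)-1\bigr)\ge-2b\|z\|_2^2\Psi .$$

If $|y_k|>r$, then $2|y_k|-1\ge r$. The inequalities $e^s\ge1+s+s^2/2$ and $e^{-s}\ge1-s$ for $s\ge0$ then improve this to $\Delta_{e_k}\Psi\ge(b^2r^2/2-2b)\Psi$. For a sufficiently large constant $\alpha$ we obtain $L\Psi\ge2r^{-2}\Psi$ outside $Q(0,r)$.

Let $\psi$ be a large multiple $C(\Psi-e^{-4\alpha dK^2})_+$. Where $\psi>0$ we have $L\psi\ge CL\Psi$, and where $\psi=0$ we have $L\psi\ge0$. ∎

## 6. The effect of overlap on two-level RAS.

Let $\Omega=\{1,\dots,N\}^d$ with $n=N^d\ge2$, and let $A$ be the Dirichlet matrix of $-L$. Partition $\Omega$ into cubes $S_i$ of side $H$. For an integer $1\le\delta\le H$ put

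$$\Omega_i=\{x\in\Omega:\operatorname{dist}(x,S_i)<\delta\}.$$

The case $\delta=1$ is block Jacobi.

THEOREM 6.1. *For every excessive weight,* (3.1) *holds with $\Theta=CH/\delta$, and hence*

$$\rho(\mathcal T)\le1-c\,\delta/H .$$

*Algorithm* 4.1 *finds such a weight in at most $C(H/\delta)^\gamma\log n$ steps. With that weight, $C(H/\delta)\log(n/\varepsilon)$ steps of Algorithm* 2.1 *reduce the max norm of the error by a factor $\varepsilon\in(0,1)$.*

Fix $i$ and $u$, write $S=S_i$, and extend $u$ by zero outside $\Omega$. For a function $g$ on $\mathbb Z^d$, let $\mathcal Hg$ solve $L\mathcal Hg=0$ in $\Omega_i$ and agree with $g$ elsewhere. Put

$$f=\mathcal Hu,\qquad V=\mathcal H(u^2)-f^2\ge0 .$$

On $S$ we have $f=Tu$ and $V=V_u$. In $\Omega_i$ we have $LV=-L(f^2)\le0$.

LEMMA 6.2. *Let $r\ge1$, and let $y,y'$ lie in a box of diameter at most $Kr$ whose distance from $\mathbb Z^d\setminus\Omega_i$ is at least $r$. Then*

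$$V(y')+(f(y')-f(y))^2\le CV(y).$$

*Proof.* Apply Harnack's inequality to $\mathcal H((u-f(y))^2)$. Its values at $y'$ and $y$ are the left-hand side and $V(y)$. ∎

LEMMA 6.3. *Let $\chi=\mathcal H\mathbf 1_{\mathbb Z^d\setminus\Omega}$ and $r\ge1$. Suppose that $y\in S$ has distance at least $r$ from $\Omega\setminus\Omega_i$, and distance at most $Kr$ from a face of $\Omega$ adjacent to $S$. Then $\chi(y)\ge c$ and $f(y)^2\le CV(y)$.*

*Proof.* We have $0\le\chi\le1$, and $L\chi\le0$ outside $\Omega\setminus\Omega_i$. The ray from $y$ perpendicularly through the face stays at distance at least $r$ from $\Omega\setminus\Omega_i$. If $r<5d$, apply $\chi(x)\ge c\chi(x\pm e_k)$ along the ray a bounded number of times.

Otherwise put $s=\lfloor r/(5d)\rfloor$. For $y_0$ on the ray, comparison with the function of Lemma 5.2 gives

$$\min_{Q(y_0,2s)}\chi\ge c\min_{Q(y_0,s)}\chi .$$

Start from a cube $Q(y_0,s)$ just outside $\Omega$, where $\chi=1$, and move its center to $y$ in a bounded number of steps of length at most $s$. This proves $\chi(y)\ge c$. Finally, $V(y)=\mathcal H((u-f(y))^2)(y)\ge f(y)^2\chi(y)$. ∎

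For an integer $r<H/2$, let $\pi_r$ be the coordinatewise nearest-point projection of $S$ onto the box of points at distance greater than $r$ from $\mathbb Z^d\setminus S$. Thus $|\pi_rx-x|\le r$. Put

$$r_0=\delta\max_\Gamma|z|,\qquad K_0=12d+4,\qquad\ell(x)=\min\{H,\operatorname{dist}(x,\mathbb Z^d\setminus\Omega)\}.$$

A number $r=2^jr_0$, $j\ge0$, is called a *scale of $x$* if $K_0r\le\ell(x)$.

The next lemma is where excessivity is used. It prevents the weight from concentrating near edges and corners of $S$ more than $V$ can pay for.

LEMMA 6.4. *Let $\mu$ be excessive and $r=2^jr_0$. Then*

$$\sum_{x\in S:\ r\text{ is a scale of }x}\mu(x)\,V(\pi_rx)\le C\,\frac r\delta\sum_S\mu V .$$

*Proof.* Tile $S$ by a regular grid of boxes of side $r$, truncated at the boundary of $S$. Let $E$ be a tile containing a point $x$ of which $r$ is a scale. Put

$$y_0=\pi_{3r}x,\qquad Q_0=Q(y_0,r),\qquad Q^*=Q(x,(K_0-1)r)\subset\Omega .$$

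The cube $Q_0$ lies in $S$ and meets no $\Omega_j$ with $j\ne i$.

Let $\zeta(y)=(1-\operatorname{dist}(y,E)/r)_+^2$. The distance to a box is convex and 1-Lipschitz, while $s\mapsto(1-s/r)_+^2$ is nonincreasing with second derivative at most $2r^{-2}$. Hence $L\zeta\le Cr^{-2}$. Both $\zeta$ and $L\zeta$ vanish outside $Q(y_0,6r)$.

Let $\psi_1$ be a large constant multiple of the function in Lemma 5.2 with $K=6$, and put $\psi_2=\psi_1-\zeta$. Both $\psi_1$ and $\psi_2$ take values in $[0,C]$, vanish outside $Q^*$, and satisfy $L\psi_l\ge0$ outside $Q_0$.

Let $g$ solve $Lg=0$ in $\Omega_i\setminus Q_0$, with $g=1$ on $Q_0$ and $g=0$ outside $\Omega_i$. The maximum principle gives $\psi_l-\mathcal H\psi_l\le Cg$ for $l=1,2$. We now bound $T\psi_2-\psi_2$ from below.

* On $S_j$ with $j\ne i$ it is nonnegative, because $L\psi_2\ge0$ in $\Omega_j$.
* On $S\setminus Q^*$ it is nonnegative, because $\psi_2=0$ there.
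* On $S\cap Q^*$ it is at least $-Cg$.
* On $E$ we have $\zeta=1$, while $\zeta\le1-\delta/r$ outside $\Omega_i$. Hence $T\psi_2-\psi_2=T\psi_1-\psi_1+1-T\zeta\ge-Cg+\delta/r$.

Since $\psi_2\ge0$ and $\mu$ is excessive, $\mu^T(T\psi_2-\psi_2)\le0$. Therefore

$$\mu(E)\le C\,\frac r\delta\sum_{S\cap Q^*}\mu g .$$

The maximum principle also gives $V\ge g\min_{Q_0}V$. By Lemma 6.2, $V(\pi_rx')\le C\min_{Q_0}V$ for all $x'\in E$. It follows that

$$\sum_{x'\in E}\mu(x')V(\pi_rx')\le C\,\frac r\delta\sum_{S\cap Q^*}\mu V .$$

Sum over the tiles, using the bounded overlap of the cubes $Q^*$. ∎

*Proof of Theorem* 6.1. For $x\in S$ consider the chain

$$x,\ \pi_{r_0}x,\ \pi_{2r_0}x,\ \dots,\ \pi_{r^*}x=x^*,$$

where $r^*$ is the largest scale of $x$. If $x$ has no scale, put $x^*=x$ and $r^*=\delta$. In both cases $r^*\ge c\,\ell(x)$. Lemma 6.2 applies to each link, with radius $\delta$ for the first link and radius $r$ for the link from $\pi_rx$ to $\pi_{2r}x$.

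If $S$ is not adjacent to the boundary of $\Omega$, then $\ell(x)=H$. Lemma 6.2 then also joins $x^*$ to a fixed central point $x_0$ of $S$, and we put $c_0=f(x_0)$. Otherwise the face nearest to $x$ is adjacent to $S$, Lemma 6.3 applies to $x^*$ with radius $r^*$, and we put $c_0=0$. In either case,

$$|f(x)-c_0|\le C\Bigl(V(x)^{1/2}+\sum_{r\text{ a scale of }x}V(\pi_rx)^{1/2}\Bigr).$$

Minkowski's inequality and Lemma 6.4 give

$$\Bigl(\sum_S\mu(f-c_0)^2\Bigr)^{1/2}\le C\Bigl(1+\sum_{2^jr_0\le H}\sqrt{2^jr_0/\delta}\Bigr)\Bigl(\sum_S\mu V\Bigr)^{1/2}.$$

The sum is geometric, which proves (3.1) with $\Theta=CH/\delta$.

The chain has $O(1+\log(H/\delta))$ links, and $\mathcal Hg$ changes by at most a constant factor along each link when $g\ge0$. Thus (3.3) holds with $\eta=c(\delta/H)^\gamma$. For an interior cube, $\theta_i$ is row $x_0$ of $\widehat T$. For a boundary cube it is the unit mass at the extra index, by Lemma 6.3.

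Finally, $(I-T)A^{-1}\mathbf 1=M^{-1}\mathbf 1\ge c\mathbf 1$, so $\kappa\le CN^2$ by (5.2). The remaining claims follow from Theorem 4.2 and (3.2). ∎

## 7. Coarse operators by averaging.

The matrix $A_0$ need not have the form (5.1), so Theorem 6.1 cannot be applied recursively. We now construct coarse operators that keep this form, with the same ellipticity bounds on all levels.

Until Theorem 9.3 we work on a torus $(\mathbb Z/N\mathbb Z)^d$, with $N$ a power of two and $n=N^d$. Functions on the torus are identified with periodic functions on $\mathbb Z^d$. Put

$$B=\sigma I-L,\qquad0<\sigma\le1 .$$

A weight $v>0$ is *admissible* if $B^Tv\ge0$.

LEMMA 7.1. *If $v$ is admissible, $r\ge1$, and $\sigma r^2\le1$, then $v(Q(x,Kr))\le Cv(Q(x,r))$.*

*Proof.* With $\psi$ from Lemma 5.2, centered at $x$,

$$0\le\sum_{\mathbb Z^d}v\,(\sigma-L)\psi\le Cr^{-2}v(Q(x,r))-r^{-2}\sum_{\mathbb Z^d\setminus Q(x,r)}v\psi.\qquad∎$$

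Let $m\ge4$ be a power of two dividing $N$. Let $\varphi_z$ be the probability distribution with mass $(m-|j|)/m^2$ at $jz$ for $|j|<m$. It satisfies $\Delta_z(\varphi_z*g)=m^{-2}\Delta_{mz}g$.

Let $\beta$ be the convolution of all the $\varphi_z$, $z\in\Gamma$, each taken twice. Let $\beta_z$ be the same convolution with one factor $\varphi_z$ omitted. These are discrete box splines [7]. For coarse grid points $X$ define the prolongations

$$J(x,X)=m^d\beta(x-mX),\qquad J_z(x,X)=m^d\beta_z(x-mX).$$

Then

$$\Delta_zJ=m^{-2}J_z\Delta_z. \tag{7.1}$$

Each kernel is the convolution of $\varphi_{e_1}*\dots*\varphi_{e_d}$, which defines multilinear interpolation, with a probability distribution. That distribution is supported in $Q(0,Cm)$ and has mass at least $c$ on $Q(0,m/4)$. Hence $J$ and $J_z$ are nonnegative with row sums one. Their entries vanish for $|x-mX|>Cm$ and are at least $c$ for $|x-mX|\le m/2$.

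On the torus of side $N/m$ define

$$v^c=J^Tv,\qquad a_z^c=\frac{J_z^T(v\,a_z)}{v^c},\qquad\sigma^c=m^2\sigma,\qquad B^c=\sigma^cI-\sum_za_z^c\Delta_z. \tag{7.2}$$

Let $S_X=mX+\{0,\dots,m-1\}^d$. Let $Z$ be the piecewise constant prolongation for these cubes, and let $\bar u(X)$ be the $v$-weighted mean of $u$ on $S_X$.

LEMMA 7.2. *Let $v$ be admissible and $m^2\sigma\le1$. Then the following hold, with constants independent of $m$.*

(i) *$v^c$ is admissible for $B^c$.*

(ii) *$v^c(X)\asymp(J_z^Tv)(X)\asymp v(S_X)\asymp v^c(X+e_k)$, and hence $a_z^c\asymp1$.*

(iii) *Coarsening by $m$ and then by $m'$ gives the same data as coarsening by $mm'$.*

*Proof.* By (7.1) and (7.2), $\langle B^cU,\mathbf 1\rangle_{v^c}=m^2\langle BJU,\mathbf 1\rangle_v$ for all $U$. Thus $(B^c)^Tv^c=m^2J^TB^Tv\ge0$. Part (ii) follows from Lemma 7.1 and the bounds on the kernels.

For (iii), the distribution $\varphi_z$ for the factor $mm'$ is the convolution of that for $m$ with the $m$-fold dilation of that for $m'$. The matrices $J$ and $J_z$ therefore compose. ∎

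By (ii) and (iii), there is one interval $[\lambda_1,\Lambda_1]$, depending only on $d,\Gamma,\lambda,\Lambda$, that contains the coefficients of *all* levels whose shift is at most one. From now on $(B,v)$ may be any of these levels. We apply the preceding results with the bounds $\lambda_1,\Lambda_1$, so constants depend neither on the level nor on $m$.

Define

$$[u]^2=\|u-Z\bar u\|_v^2+\sum_Xv^c(X)\Bigl(\sum_{k=1}^d(\bar u(X+e_k)-\bar u(X))^2+\sigma^c\bar u(X)^2\Bigr).$$

LEMMA 7.3. *If $m^2\sigma\le1$, then*

$$\|u-J\bar u\|_v+m^2\|BJ\bar u\|_v\le C[u], \tag{7.3}$$

$$\bigl|m^2\langle BJ\bar u,J\bar\phi\rangle_v-\langle B^c\bar u,\bar\phi\rangle_{v^c}\bigr|\le C[u][\phi]. \tag{7.4}$$

*Proof.* Let $o_u(X)=\max_{|X'-X|\le C}|\bar u(X')-\bar u(X)|$, with $C$ large enough to cover the kernels and the stencil. Lemma 7.2(ii) gives $\|o_u\|_{v^c}\le C[u]$. We have $|J\bar u-Z\bar u|\le Zo_u$ and $|\Delta_z\bar u|\le2o_u$. Also $\|JU\|_v+\|J_zU\|_v\le C\|U\|_{v^c}$ by Jensen's inequality. Now (7.3) follows from

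$$m^2BJ\bar u=\sigma^cJ\bar u-\sum_za_zJ_z\Delta_z\bar u .$$

In (7.4), the terms containing $\sigma^c$ are at most $C\sigma^c\|\bar u\|_{v^c}\|\bar\phi\|_{v^c}$. The remaining difference is

$$\sum_{z,X}\Delta_z\bar u(X)\sum_xJ_z(x,X)\,v(x)a_z(x)\,\bigl(\bar\phi(X)-J\bar\phi(x)\bigr),$$

which is bounded in modulus by $C\langle o_u,o_\phi\rangle_{v^c}$. ∎

## 8. Comparison of consecutive levels.

For a matrix $F$ with positive definite quadratic form, write $\|u\|_F^2=\langle Fu,u\rangle_v$. A *solver* for $F$ is a linear map $W$ with $\|I-WF\|_F\le1/4$. For two such matrices we write $F\approx F'$ if

$$|\langle(F-F')u,\phi\rangle_v|\le C\min\{\|u\|_F,\|u\|_{F'}\}\,\max\{\|\phi\|_F,\|\phi\|_{F'}\} \tag{8.1}$$

for all $u,\phi$. Taking $\phi=u$ shows that $\|u\|_F\asymp\|u\|_{F'}$. The relation is therefore transitive, with a change of constant. It is also preserved when the same nonnegative diagonal matrix is added to both sides. The skew-symmetric parts of $F$ and $F'$ may be arbitrarily large; only their difference is controlled.

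We use the following fact, valid in any operator norm:

$$\|I-WF\|\le\tfrac14,\quad\|F^{-1}(F'-F)\|\le\tfrac15\quad\Longrightarrow\quad\|I-WF'\|\le\tfrac12. \tag{8.2}$$

It follows from $I-WF'=(I-WF)-WF\cdot F^{-1}(F'-F)$.

LEMMA 8.1. *If $F\approx F'$ and $W$ is a solver for $F$, then a solver for $F'$ can be applied using at most $C$ applications of $W$, $F$, and $F'$, and at most $C$ vector operations.*

*Proof.* Put $F_s=(1-s)F+sF'$ for $0\le s\le1$. If $F_sy=(F'-F)u$, then

$$c\|y\|_F^2\le\langle F_sy,y\rangle_v\le C\|u\|_F\|y\|_F .$$

Thus $\|F_s^{-1}(F_{s'}-F_s)\|_F\le C|s'-s|$. Divide $[0,1]$ into a bounded number of steps for which this is at most $1/5$. At each step use (8.2) and replace $W$ by $2W-WF_{s'}W$, which squares the iteration matrix and restores the bound $1/4$. At the end, a bounded number of iterations gives the bound $1/4$ in the equivalent norm $\|\cdot\|_{F'}$. ∎

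From here on a vector added to a matrix denotes the corresponding diagonal matrix. The next lemma will handle boundaries and zeroth-order terms.

LEMMA 8.2. *Let $G$ be as in Lemma* 2.3, *with $I-G$ positive definite, and let $0\le G'\le G$. Put*

$$\xi=\tfrac12\bigl((G-G')\mathbf 1+(G-G')^*\mathbf 1\bigr).$$

*Then $0\le\xi\le1$ and $I-G'\approx I-G+\xi$.*

*Proof.* Write $\|u\|_{v\xi}^2=\sum v\xi u^2$. The Cauchy–Schwarz inequality gives

$$|\langle(G-G'-\xi)u,\phi\rangle_v|\le3\|u\|_{v\xi}\|\phi\|_{v\xi}.$$

Clearly $\|u\|_{v\xi}^2\le\langle(I-G+\xi)u,u\rangle_v$. By (2.1) for $G'$, also $\|u\|_{v\xi}^2\le\langle(I-G')u,u\rangle_v$. These bounds show that $I-G'$ is positive definite and prove (8.1). ∎

Fix $\omega=(2+2|\Gamma|\Lambda_1)^{-1}$ and $\nu=\nu_0m^2$, where the integer constant $\nu_0$ is chosen below. For a vector $0\le q\le1$ define the smoothers

$$P_q=I-\omega(B+q),\qquad\bar P_q=\frac1\nu\sum_{j=0}^{\nu-1}P_q^j .$$

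We have $0\le P_q\le P_0$, and Lemma 2.3 applies to $P_q$, its powers, and their averages. Summation gives

$$I-\bar P_q=t\,G_q(B+q),\qquad t=\frac{\omega(\nu-1)}2,\qquad G_q=\sum_{j=0}^{\nu-1}g_jP_q^j, \tag{8.3}$$

where $g_j=2(\nu-1-j)/(\nu(\nu-1))$. Note that $\sum g_j=1$ and $0\le g_j\le2/\nu$. By (2.1) and (2.2),

$$\frac\sigma2\|u\|_v^2\le\|u\|_{B+q}^2\le\frac2\omega\|u\|_v^2,\qquad\frac\omega\nu\|u\|_{B+q}^2\le\|u\|_{I-\bar P_q}^2\le\omega\nu^2\|u\|_{B+q}^2. \tag{8.4}$$

For the second pair, the lower bound comes from the term $j=1$. For the upper bound, write

$$\langle(I-P_q^j)u,u\rangle_v=\sum_{l<j}\langle(I-P_q)u,(P_q^*)^lu\rangle_v$$

and use $\|(P_q^*)^lu-u\|_v\le l\|(I-P_q^*)u\|_v$ together with (2.2). The sum is at most $j^2\omega\|u\|_{B+q}^2$.

Put $\vartheta=t/m^2$. For a coarse vector $q^c\ge0$ define $F(q^c)$ by

$$\langle F(q^c)u,\phi\rangle_v=\langle u-Z\bar u,\phi-Z\bar\phi\rangle_v+\vartheta\,\langle(B^c+q^c)\bar u,\bar\phi\rangle_{v^c}. \tag{8.5}$$

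THEOREM 8.3. *There is a constant $\nu_0$ with the following property. If $\nu\sigma\le1$ and $0\le q\le1$, then a vector $0\le q^c\le1$ can be computed in $O(\nu n)$ operations such that*

$$I-\bar P_q\approx F(q^c).$$

*Both $\nu_0$ and the constant in this relation are independent of $m$.*

*Proof. Step* 1: *nearby rows of $\bar P_0$ overlap.* Let $|g|\le1$ and $f=\bar P_0g$. Then $|f|\le1$ and $\omega\nu Bf=(I-P_0^\nu)g$, so $|Lf|\le3/(\omega\nu)$. Let $h$ solve $Lh=0$ in $Q(x,4m)$ and equal $f$ elsewhere in $\mathbb Z^d$. By (5.2), $|f-h|\le C/\nu_0$.

Harnack's inequality for $1\pm h$ gives a constant $\eta>0$ with $|h(x)-h(x')|\le2-4\eta$ whenever $|x-x'|\le2m$. Fix $\nu_0$ so large that $|f-h|\le\eta$, and also that $\vartheta\ge v(S_X)/v^c(X)$ for all $X$. The latter is possible by Lemma 7.2(ii). Then $\vartheta\asymp1$, and rows $x$ and $x'$ of $\bar P_0$ differ by at most $2-2\eta$ in the $\ell^1$ norm.

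Complete the rows to probability vectors by an extra index, as in section 3. The extra entries are all equal, since $\bar P_0\mathbf 1$ is constant. The two completed rows therefore have common mass at least $\eta$.

*Step* 2: *$[u]$ is controlled by both norms.* Put

$$\mathcal E(x)=\sum_y\bar P_0(x,y)(u(y)-u(x))^2+(1-\bar P_0\mathbf 1(x))\,u(x)^2 .$$

By (2.1), $\sum v\mathcal E\le2\|u\|_{I-\bar P_0}^2$. Step 1 gives

$$\eta\,(u(x)-u(x'))^2\le2\mathcal E(x)+2\mathcal E(x')\qquad(|x-x'|\le2m).$$

Average this with the weight $v$ over $x\in S_X$ and $x'\in S_{X'}$, for $X'=X$ and for $X'=X+e_k$. By Lemma 7.2(ii), this bounds all terms of $[u]^2$, except the one containing $\sigma^c$, by $C\sum v\mathcal E$. That term is bounded as well, because (8.3) and $\nu\sigma\le1$ give $1-\bar P_0\mathbf 1\ge t\sigma/2\ge c\sigma^c$.

Applying (2.1) on the coarse level gives $[u]\le C\|u\|_{F(0)}$. Hence

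$$[u]\le C\min\{\|u\|_{I-\bar P_0},\|u\|_{F(0)}\}. \tag{8.6}$$

*Step* 3: *the case $q=0$.* By (8.3),

$$\begin{aligned}\langle(I-\bar P_0)u,\phi\rangle_v={}&\langle u-J\bar u,(I-\bar P_0^*)\phi\rangle_v-t\langle BJ\bar u,(I-G_0^*)\phi\rangle_v\\&+t\langle BJ\bar u,\phi-J\bar\phi\rangle_v+t\langle BJ\bar u,J\bar\phi\rangle_v .\end{aligned}$$

Each form $\langle(I-P_0^j)\phi,\phi\rangle_v$ is nonnegative and $g_j\le2/\nu$. So (2.2) bounds both $\|(I-\bar P_0^*)\phi\|_v$ and $\|(I-G_0^*)\phi\|_v$ by $2\|\phi\|_{I-\bar P_0}$.

By (7.3) and (8.6), the first three terms are therefore $O([u]\,\|\phi\|_{I-\bar P_0})$. By (7.4), the fourth is $\vartheta\langle B^c\bar u,\bar\phi\rangle_{v^c}+O([u][\phi])$. The first term of (8.5) is also $O([u][\phi])$. With (8.6) this proves $I-\bar P_0\approx F(0)$.

*Step* 4: *general $q$.* Apply Lemma 8.2 to $\bar P_q\le\bar P_0$. Together with Step 3, it gives

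$$I-\bar P_q\approx I-\bar P_0+\xi\approx F(0)+\xi .$$

Put $q^c=Z^T(v\xi)/(\vartheta v^c)$. By the choice of $\nu_0$, $0\le q^c\le1$. Computing $\xi$ takes $O(\nu n)$ operations.

The forms of $F(0)+\xi$ and $F(q^c)$ differ by $\sum v\xi\,u\phi-\sum v\xi\,(Z\bar u)(Z\bar\phi)$. The seminorms $\|u\|_{v\xi}$ and $\|Z\bar u\|_{v\xi}$ differ by at most $\|u-Z\bar u\|_v$. Each of them is thus bounded by a constant times either energy norm of $u$. Hence $F(0)+\xi\approx F(q^c)$. ∎

## 9. The multilevel method.

THEOREM 9.1. *Given an admissible weight on the torus and a vector $0\le q\le1$, a solver for $B+q$ can be constructed in $O(n)$ operations. The solver and its transpose can be applied in $O(n)$ operations. The constants do not depend on $\sigma$.*

*Proof.* We use one coarsening factor $m$ on all levels. Constants that may depend on $m$ are written $C_m$.

If $N<m$, solve directly. If $\nu\sigma>1$, use $C_m$ steps of the iteration with matrix $P_q$. This suffices by $\|P_q\|_v^2\le1-\omega\sigma$ and (8.4).

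Otherwise form $B^c$, $v^c$, and $q^c$, and let $W^c$ be a recursively constructed solver for $B^c+q^c$. With $D=\operatorname{diag}(v(S_X)/v^c(X))$, put

$$W_0u=u-Z\bar u+\vartheta^{-1}ZW^cD\bar u .$$

Then $(I-W_0F(q^c))u=Z\bigl(I-W^c(B^c+q^c)\bigr)\bar u$, so $W_0$ is a solver for $F(q^c)$.

Theorem 8.3 and Lemma 8.1 give a solver $W_1$ for $I-\bar P_q$. It calls $W^c$ at most $C$ times, with $C$ independent of $m$. By (8.3), $tW_1G_q$ is a preconditioner for $B+q$ whose iteration matrix has norm at most $1/4$ in $\|\cdot\|_{I-\bar P_q}$. By (8.4), $C\log m$ iterations with it form a solver for $B+q$.

The work for one application thus satisfies

$$\operatorname{work}(n)\le C_mn+(C\log m)\operatorname{work}(n/m^d).$$

Choose the power of two $m$ so large that $C\log m\le m^d/2$. Then $\operatorname{work}(n)\le2C_mn$.

Each coarse level is constructed once, at cost $C_m$ per point of the level above it. The solver is a fixed sequence of linear operations, and running it backwards applies the transpose at the same cost up to a constant factor. ∎

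THEOREM 9.2. *For $0<\sigma\le1$, a weight with $\frac12\mathbf 1\le B^Tv\le\frac32\mathbf 1$ can be computed in $O(n\log^2(2n/\sigma))$ operations.*

*Proof.* For $\sigma=1$ we have $\|P_0\|_\infty=1-\omega$, so $O(\log2n)$ Richardson steps for $B^Tv=\mathbf 1$ suffice.

Suppose such a weight is known for $\sigma$. Then $v\ge c\mathbf 1$ and $\sigma\|v\|_1\le3n/2$. By (8.4),

$$c\,\sigma\|u\|_\infty^2\le\|u\|_B^2\le C(n/\sigma)\|u\|_\infty^2. \tag{9.1}$$

Let $W$ be the solver for $B$ from Theorem 9.1, and let $B'=\sigma'I-L$ with $0.9\sigma\le\sigma'<\sigma$. If $By=(\sigma-\sigma')u$, then (8.4) gives

$$\|y\|_B^2=(\sigma-\sigma')\langle u,y\rangle_v\le\tfrac15\|u\|_B\|y\|_B .$$

By (8.2), $R=I-WB'$ satisfies $\|R\|_B\le1/2$. The vector $v'=W^T\sum_{j<k}(R^T)^j\mathbf 1$ costs $O(kn)$ operations and satisfies

$$(B')^Tv'=\mathbf 1-(R^T)^k\mathbf 1 .$$

By (9.1), $k=O(\log(2n/\sigma))$ makes the last term at most $1/2$ in the $\ell^1$ norm. Then $v'$ has the required bounds, and it is positive because $B'$ is a nonsingular M-matrix. The target shift is reached after $O(\log(2/\sigma))$ such stages. ∎

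THEOREM 9.3. *Let $L$ satisfy* (5.1). *Let $\Omega$ be any nonempty subset of $\{1,\dots,N\}^d$, with $N\ge2$ an arbitrary integer, and put $n=N^d$. Let $A$ be the Dirichlet matrix of $q-L$ on $\Omega$, where $0\le q\le1$.*

*In $O(n\log^2n)$ operations one can deterministically construct a weight $v>0$, a number $\sigma\asymp N^{-2}$, and a linear map $W$ such that*

$$\|I-WA\|_{\sigma I+A}\le\tfrac12,$$

*and $W$ can be applied in $O(n)$ operations. Each system $Au=b$ can then be solved to relative accuracy $\varepsilon\in(0,1)$ in*

(i) *$O(n\log(2/\varepsilon))$ operations in the norm $\|u\|_{\sigma I+A}=\langle(\sigma I+A)u,u\rangle_v^{1/2}$;*

(ii) *$O(n\log(n/\varepsilon))$ operations in the max norm.*

*The constants depend only on $d,\Gamma,\lambda,\Lambda$.*

*Proof.* Embed the cube in a torus whose side is the smallest power of two that is at least $N+\max_\Gamma|z|$. Extend $q$ by zero. Then $A$ is a principal submatrix of $q-L$ on the torus.

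Take $\sigma=c_1N^{-2}$, with a small constant $c_1$ fixed below. Compute $v$ by Theorem 9.2 for the shift $\sigma/2$. Then $B^Tv\ge\frac\sigma2v$, so $v$ is admissible for $B=\sigma I-L$.

Let $P'$ be $P_q$ with all rows and columns outside $\Omega$ set to zero, and put $F=\sigma I+A$. Then $I-P'$ is block diagonal, with blocks $\omega F$ and $I$. Lemma 8.2, applied to $P'\le P_0$, gives a vector $0\le\xi\le1$ with

$$I-P'\approx\omega B+\xi\approx\omega(B+\xi).$$

By Theorem 9.1 and Lemma 8.1, $I-P'$ has a solver of cost $O(n)$. Restriction to $\Omega$ is an orthogonal projection for the norm of this block diagonal matrix. Restricting the solver and multiplying it by $\omega$ therefore gives a solver $W$ for $F$.

It remains to remove the shift. Put $R=\sigma F^{-1}\ge0$. By (5.2), $\|R\|_\infty\le Cc_1$. Since $F^Tv\ge\frac\sigma2v$ on $\Omega$, we also have $R^Tv\le2v$. For small $c_1$, Lemma 2.3 applied to $R/2$ gives $\|R\|_v\le C\sqrt{c_1}$. Using $\|u\|_F^2\ge\frac\sigma2\|u\|_v^2$, we obtain

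$$\|Ru\|_F^2=\sigma\langle u,Ru\rangle_v\le C\sqrt{c_1}\,\|u\|_F^2 .$$

Choose $c_1$ so that $\|R\|_F\le1/5$. Then (8.2) with $F'=A$ gives $\|I-WA\|_F\le1/2$, which implies (i). The bounds (9.1) also hold for $\|\cdot\|_F$, by (8.4) and the bounds on $v$, and (ii) follows. ∎

We close with the limits of these results. The constants inherit the size of the Harnack constant, and the coarsening factor in Theorem 9.1 may be very large. Theorem 9.3 thus settles the order of the work per cycle but does not provide a tuned algorithm. For RAS we have not shown that the setup exponent $\gamma$ can be taken equal to one, nor proved a lower bound matching $1-c\delta/H$. First-order terms and unstructured meshes are not treated in sections 5–9.
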